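\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\title{\bf An elementary convergence proof for data-driven cost bounds\\ in input-affine optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Khattabi, Tacchi-B\'enard and Olaru use noise-free data to bound from below the optimal cost of an input-affine system with an unknown Lipschitz input matrix. For a feasible polynomial problem with compact state constraints, a polytope of inputs and a running cost convex in the input, they show that the bound converges to the optimal cost as the data become dense while staying uniformly exciting. Their proof invokes Vinter's duality theorem. We give a short, self-contained proof of the same theorem, including the duality formula on which it rests. The required subsolution of the Hamilton-Jacobi-Bellman equation is obtained by averaging translates of one function: the least cost of approximate solutions to the state equation in integral form. The argument needs no occupation measures, no penalization and no Lipschitz estimate on a value function.
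\end{abstract}

\section{Introduction}

We study finite-horizon optimal control of an input-affine system whose input matrix is known only through finitely many measurements and a Lipschitz bound. In~\cite{KTO}, the optimal cost is bounded from below by a Linear Program (LP) over polynomials that are subsolutions of the Hamilton-Jacobi-Bellman (HJB) equation for every matrix compatible with the data. The main result there, \cite[Theorem~1]{KTO}, says that for a feasible problem with compact constraints and a running cost convex in the input, this bound becomes exact as the data become dense and remain exciting. The data enter its proof through a short perturbation estimate. The difficult step is that the LP is exact when the model is known, and this step is imported from~\cite{Vinter,LHPT}.

Exactness of the model-based LP is due to Vinter~\cite{Vinter}, and was brought to polynomial systems in~\cite{LHPT}. The classical route passes by convex duality to a problem on measures, and then shows that measures do no better than trajectories. The second step can be based on the superposition principle~\cite{Bernard}, as in~\cite{AKR}. Clarke and Nour~\cite{CN} gave a different treatment, by nonsmooth analysis.

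Another route, closer to ours, smooths a value function. Krylov's method of shaking the coefficients~\cite{Krylov} perturbs the problem so that small translates of its value function, and hence their averages, are subsolutions. It is applied to LP formulations in~\cite{BGQ}, and state constraints are reached through penalized problems in~\cite{GI}. Polynomial subsolutions are obtained from a Lipschitz value function by mollification and polynomial approximation in~\cite{JP}. Converse Lyapunov and barrier theorems also smooth discontinuous functions built from an inflated system~\cite{TP,MG}.

In this work, we prove \cite[Theorem~1]{KTO} under its original hypotheses and without quoting any duality result. We borrow the averaging of translates from~\cite{Krylov} and the final polynomial approximation from~\cite{LHPT,JP}. Our compactness lemma is the classical existence argument of optimal control~\cite{Filippov}, and the perturbation estimate is that of~\cite{KTO}, reproved here. The contribution is the choice of the function to be averaged. We keep the constraints and the cost exact, and tolerate a small error in the \emph{integrated} state equation. The inequalities needed for the resulting value function then follow by cutting or prolonging a path, although this function may be discontinuous. Beyond basic calculus and integration, we use only the Arzel\`a-Ascoli theorem, weak compactness in $L^2$, and the Weierstrass theorem in the following form~\cite{Nachbin}: on a compact set, a function in $C^1(\R^d)$ is a uniform limit of polynomials whose first derivatives converge uniformly to its own.

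Section~\ref{sec:setting} recalls the problem and the assumptions. Section~\ref{sec:lp} introduces the LP, proves its exactness for a known model, and deduces the convergence theorem. Section~\ref{sec:conclusion} concludes.

\vspace{.2cm}
\noindent{\bf Notation:} We write $[N]\triangleq\{1,\ldots,N\}$. Vectors carry the Euclidean norm and matrices the spectral norm, both denoted by $\|\cdot\|$, while $\|\cdot\|_F$ is the Frobenius norm. The real polynomials in $(t,x)$ form the space $\R[t,x]$. Gradients are row vectors, and $\inf\emptyset=+\infty$.

\section{Optimal control from data}\label{sec:setting}

The setting is that of~\cite{KTO}. Fix a horizon $T>0$, compact sets $\cX_T\subset\cX\subset\R^n$, a point $x_0\in\cX$, and a compact convex polytope $\cU\subset\R^m$. Let $f,\ell,h$ be polynomial, let $G:\cX\to\R^{n\times m}$, and put $F(x,u)\triangleq f(x)+G(x)\,u$. The Optimal Control Problem (OCP) is
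\begin{equation}\label{eq:OCP}
\begin{aligned}
V^\star\triangleq\inf\ &\int_0^T\ell(x(s),u(s))\,ds+h(x(T))\\
\text{s.t.}\ \ &\dot x(s)=F(x(s),u(s))\ \text{ a.e.},\qquad x(0)=x_0,\qquad x(T)\in\cX_T,
\end{aligned}
\end{equation}
over absolutely continuous $x:[0,T]\to\cX$ and measurable $u:[0,T]\to\cU$. Pairs satisfying these constraints are called \emph{admissible}. The following information on $G$ is assumed throughout.

\begin{assumption}\label{ass:data}
We are given data $\cD=\{(x_i,u_i,\dot x_i)\}_{i\in[N]}$ with $x_i\in\cX$, $u_i\in\cU\setminus\{0\}$ and $\dot x_i=F(x_i,u_i)$.
\end{assumption}

\begin{assumption}\label{ass:lip}
We are given $K>0$ such that $\|G(x)-G(x')\|\le K\|x-x'\|$ for all $x,x'\in\cX$.
\end{assumption}

The graph of $G$ is therefore contained in the uncertainty set
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\left\{(x,B)\in\cX\times\R^{n\times m}\ \middle|\ \|(B-G(x_i))\,u_i\|\le K\|u_i\|\,\|x-x_i\|\ \ \forall i\in[N]\right\},
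\end{equation}
which is determined by the data since $G(x_i)\,u_i=\dot x_i-f(x_i)$. We also set $M\triangleq\max_{\cX\times\cU}\|F\|$.

\section{Linear programs on subsolutions}\label{sec:lp}

\subsection{The data-driven lower bound}

The bound proposed in~\cite{KTO} is
\begin{subequations}\label{eq:LP}
\begin{align}
w_\infty^\star\triangleq\sup_{w\in\R[t,x]}\ &w(0,x_0)\\
\text{s.t.}\quad&\frac{\partial w}{\partial t}+\frac{\partial w}{\partial x}\big(f(x)+B\,u\big)+\ell(x,u)\ge0&&\forall t\in[0,T],\ (x,B)\in\Gamma,\ u\in\cU,\label{eq:sub}\\
&w(T,x)\le h(x)&&\forall x\in\cX_T.\label{eq:term}
\end{align}
\end{subequations}
In the \emph{model-based instance} of~\eqref{eq:LP}, inequality~\eqref{eq:sub} is required only for $B=G(x)$.

\begin{proposition}\label{prop:lower}
It holds that $w_\infty^\star\le V^\star$.
\end{proposition}

\begin{proof}
Let $w$ be feasible and $(x(\cdot),u(\cdot))$ admissible. Integrating~\eqref{eq:sub} along this pair with $B=G(x(s))$, and then using~\eqref{eq:term}, gives $w(0,x_0)\le\int_0^T\ell(x(s),u(s))\,ds+h(x(T))$.
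\end{proof}

\subsection{Exactness for a known model}

\begin{definition}\label{def:process}
Let $t\le T$, possibly negative. A \emph{process} on $[t,T]$ is an everywhere defined measurable map $\pi=(z,u):[t,T]\to\cX\times\cU$ with $z(T)\in\cX_T$. Its \emph{cost}, and its \emph{defect} from a point $y\in\R^n$, are
\[
J(\pi)\triangleq\int_t^T\ell(\pi(s))\,ds+h(z(T)),\qquad
\Delta(\pi,y)\triangleq\sup_{s\in[t,T]}\left\|z(s)-y-\int_t^sF(\pi(\sigma))\,d\sigma\right\|.
\]
\end{definition}

The defect compares $z$, which may jump, with the \emph{integral curve} $s\mapsto y+\int_t^sF(\pi)$, which may leave $\cX$. The admissible pairs are exactly the processes on $[0,T]$ with zero defect from $x_0$.

\begin{lemma}\label{lem:compact}
Suppose that $\ell(x,\cdot)$ is convex on $\cU$ for all $x\in\cX$, and let $\gamma<V^\star$. There is $\delta>0$ such that every process $\pi$ on $[0,T]$ with $\Delta(\pi,x_0)<2\delta$ satisfies $J(\pi)\ge\gamma$.
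\end{lemma}

\begin{proof}
Otherwise there are processes $\pi^k=(z^k,u^k)$ with $J(\pi^k)<\gamma$ and $\Delta(\pi^k,x_0)\to0$. Their integral curves from $x_0$ are $M$-Lipschitz. Along a subsequence, these curves, and hence the $z^k$, converge uniformly to a curve $x$, and $u^k$ converges weakly in $L^2$ to some $u$. Then $x$ stays in $\cX$ and ends in $\cX_T$. We may take $u$ with values in $\cU$, because the linear inequalities defining $\cU$ pass to weak limits.

By uniform continuity, replacing $z^k$ by $x$ changes $F(z^k,u^k)$ and $\ell(z^k,u^k)$ by terms that tend uniformly to zero. Since $F$ is affine in the input, we get $x(s)=x_0+\int_0^sF(x,u)$ for all $s$, so $(x,u)$ is admissible. By convexity,
\[
\ell(x,u^k)\ge\ell(x,u)+\frac{\partial\ell}{\partial u}(x,u)\,(u^k-u),
\]
and the integral of the last term tends to zero. Thus $V^\star\le J(x,u)\le\liminf_kJ(\pi^k)\le\gamma$, a contradiction.
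\end{proof}

\begin{proposition}\label{prop:exact}
Suppose that $\ell(x,\cdot)$ is convex on $\cU$ for all $x\in\cX$ and that $V^\star$ is finite. For every $\eta>0$, the model-based instance of~\eqref{eq:LP} has a feasible polynomial $v$ with $v(0,x_0)\ge V^\star-\eta$.
\end{proposition}

\begin{proof}
Adding a constant $a$ to $\ell$ adds $aT$ to $V^\star$ and $a(T-t)$ to the feasible polynomials. We may therefore assume that $0\le\ell\le L$ on $\cX\times\cU$ for some $L$. Put $\gamma\triangleq V^\star-\eta/2$, take $\delta$ from Lemma~\ref{lem:compact}, and define, for $t\le T$ and $y\in\R^n$,
\begin{equation}\label{eq:Vdelta}
V_\delta(t,y)\triangleq\min\Big\{\gamma,\ \inf\big\{J(\pi)\mid\pi\text{ is a process on }[t,T],\ \Delta(\pi,y)<\delta\big\}\Big\}.
\end{equation}
This function lies between $\min\{\gamma,\min_{\cX_T}h\}$ and $\gamma$.

A process $\pi$ on $[t,T]$ yields a process $\pi'$ on any $[t',T]$, by restriction if $t'\ge t$ and by extension with the constant value $\pi(t)$ if $t'<t$. The triangle inequality gives
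\begin{equation}\label{eq:shift}
J(\pi')\le J(\pi)+L|t-t'|,\qquad\Delta(\pi',y')\le\Delta(\pi,y)+\|y-y'\|+M|t-t'|.
\end{equation}
As the constraint in~\eqref{eq:Vdelta} is strict, \eqref{eq:shift} shows that $V_\delta$ is upper semicontinuous, hence Borel measurable.

\smallskip
\emph{Translates.} Fix $r>0$ with $(1+M)\,r<\delta$ and $(2+T+L)\,r\le\eta/2$. For $0<\tau<r$ and $\|e\|<r$, the translate $\varphi(t,x)\triangleq V_\delta(t-\tau,x+e)$ satisfies
\begin{subequations}\label{eq:three}
\begin{align}
\varphi(0,x_0)&=\gamma,\label{eq:a}\\
\varphi(T,x)&\le h(x)+Lr&&\forall x\in\cX_T,\label{eq:b}\\
\varphi\big(t-\theta,\,x-\theta F(x,u)\big)&\le\varphi(t,x)+\theta\,\ell(x,u)&&\forall t\le T,\ (x,u)\in\cX\times\cU,\ 0<\theta<r.\label{eq:c}
\end{align}
\end{subequations}

For~\eqref{eq:a}, let $\pi$ be a process on $[-\tau,T]$ with $\Delta(\pi,x_0+e)<\delta$. By~\eqref{eq:shift}, its restriction $\pi'$ to $[0,T]$ has $\Delta(\pi',x_0)<2\delta$. Hence $J(\pi)\ge J(\pi')\ge\gamma$, by $\ell\ge0$ and Lemma~\ref{lem:compact}.

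For~\eqref{eq:b}, take a constant process $(x,u)$ on $[T-\tau,T]$. Its defect from $x+e$ is at most $(1+M)\,r<\delta$, and its cost is at most $h(x)+Lr$.

For~\eqref{eq:c}, let $\pi$ be a process on $[t-\tau,T]$ with $\Delta(\pi,x+e)<\delta$. Prolong it by the constant $(x,u)$ on $[t-\tau-\theta,\,t-\tau)$, and start the integral curve at $x+e-\theta F(x,u)$. On the added interval this curve stays within $(1+M)\,r<\delta$ of $x$. It reaches $x+e$ at time $t-\tau$, and from then on it is the integral curve of $\pi$. The new process thus has defect less than $\delta$ and cost $J(\pi)+\theta\,\ell(x,u)$. Taking the infimum over $\pi$ gives~\eqref{eq:c}; the truncation at $\gamma$ preserves the inequality because $\ell\ge0$.

\smallskip
\emph{Averaging.} Let $\rho$ be a smooth probability density with compact support in $\{0<\tau<r,\ \|e\|<r\}$. Extend $V_\delta$ by zero for $t>T$, and set
\[
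\bar v(t,x)\triangleq\int V_\delta(t-\tau,x+e)\,\rho(\tau,e)\,d\tau\,de.
\]
This is the convolution of a bounded Borel function with a test function, so it is smooth on $\R^{1+n}$. Being an average of the translates above, it satisfies~\eqref{eq:three}. Dividing~\eqref{eq:c} by $\theta$ and letting $\theta\to0$, we obtain
\[
\frac{\partial\bar v}{\partial t}+\frac{\partial\bar v}{\partial x}F(x,u)+\ell(x,u)\ge0\qquad\text{on }[0,T]\times\cX\times\cU.
\]
By the Weierstrass theorem, there is a polynomial $p$ such that, on $[0,T]\times\cX$,
\[
|p-\bar v|\le r,\qquad\left|\frac{\partial(p-\bar v)}{\partial t}\right|+M\left\|\frac{\partial(p-\bar v)}{\partial x}\right\|\le r.
\]
Then $v\triangleq p-r\,(T-t)-(1+L)\,r$ satisfies~\eqref{eq:sub} for $B=G(x)$, and it satisfies~\eqref{eq:term} by~\eqref{eq:b}. Finally, \eqref{eq:a} gives $v(0,x_0)\ge\gamma-(2+T+L)\,r\ge V^\star-\eta$.
\end{proof}

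\begin{remark}\label{rem:compare}
The simplification comes from~\eqref{eq:c}. A process may rest at $x$ while its integral curve passes through $x+e$. All translates therefore obey the inequality with the \emph{same} velocity $F(x,u)$ and the \emph{same} cost $\ell(x,u)$, and averaging creates no error. A proof by penalization and mollification would extend $G$ beyond $\cX$, penalize the state and terminal constraints, show by Gr\"onwall's lemma that the penalized value function is Lipschitz, and control the effect of translation on $F$ and $\ell$. It would then still need a compactness argument like Lemma~\ref{lem:compact} to remove the penalty. Of these steps, only the last is needed here.
\end{remark}

\subsection{Convergence under excitation}

\begin{definition}[{\cite[Definition~2]{KTO}}]\label{def:exciting}
Given $\epsilon,c>0$, we call $\cD$ \emph{$(\epsilon,c)$-exciting} when each $x\in\cX$ lies within distance $\epsilon$ of $m$ data points $x_{i_1},\ldots,x_{i_m}$ for which the square matrix $\hat U$ with columns $u_{i_j}/\|u_{i_j}\|$ has smallest singular value at least $c$. We then write $\epsilon'\triangleq2\epsilon K\sqrt m/c$.
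\end{definition}

\begin{lemma}\label{lem:data}
For an $(\epsilon,c)$-exciting dataset, every $(x,B)\in\Gamma$ satisfies $\|B-G(x)\|\le\epsilon'$.
\end{lemma}

\begin{proof}
Take the indices and the matrix $\hat U$ associated with $x$, and put $E\triangleq B-G(x)$. Writing $E=(B-G(x_{i_j}))+(G(x_{i_j})-G(x))$, we see from~\eqref{eq:Gamma} and Assumption~\ref{ass:lip} that the $j$-th column of $E\hat U$ has norm at most $2K\epsilon$. Hence $\|E\|\le\|E\hat U\|_F\,\|\hat U^{-1}\|\le2K\epsilon\sqrt m/c$.
\end{proof}

We can now prove \cite[Theorem~1]{KTO}. As in the original proof, its limit is taken with $\epsilon'\to0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:lip} hold, let $\ell(x,\cdot)$ be convex on $\cU$ for all $x\in\cX$, and let $V^\star$ be finite. Then every $(\epsilon,c)$-exciting dataset has the following properties.
\begin{enumerate}[i.]
\item Each feasible $v$ of the model-based instance of~\eqref{eq:LP} satisfies
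\[
v(0,x_0)-w_\infty^\star\le\epsilon'\,T\,\Phi(v),\qquad\text{where}\quad\Phi(v)\triangleq\max_{\cU\times[0,T]\times\cX}\|u\|\left\|\frac{\partial v}{\partial x}(t,x)\right\|.
\]
\item The gap $V^\star-w_\infty^\star$ is nonnegative, and it tends to $0$ as $\epsilon'\to0$, uniformly over such datasets. In particular, it tends to $0$ as $\epsilon\to0$ with $c$ fixed.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:data}, replacing $G(x)$ by $B$ with $(x,B)\in\Gamma$ lowers the left-hand side of~\eqref{eq:sub} for $v$ by at most $\epsilon'\Phi(v)$. So $w\triangleq v-\epsilon'\Phi(v)(T-t)$ is feasible in~\eqref{eq:LP}, and evaluating it at $(0,x_0)$ gives~(i).

Given $\eta>0$, take $v$ from Proposition~\ref{prop:exact}; it does not depend on the data. Proposition~\ref{prop:lower} and~(i) yield
\[
0\le V^\star-w_\infty^\star\le\eta+\epsilon'\,T\,\Phi(v).
\]
The right-hand side is at most $2\eta$ for all small enough $\epsilon'$, which proves~(ii).
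\end{proof}

\begin{remark}
Every polynomial feasible in~\eqref{eq:LP} is feasible in the model-based instance. Hence~(ii) implies Proposition~\ref{prop:exact} whenever datasets with arbitrarily small $\epsilon'$ exist. Any proof of the theorem must therefore establish this proposition or quote it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have reproved the convergence theorem of~\cite{KTO} under its original hypotheses, together with the case of Vinter's formula that it requires. The proof consists of one compactness argument, three inequalities for the function~\eqref{eq:Vdelta}, and a smoothing step. Each structural hypothesis has a single role. Convexity of the cost and affine dependence on the input enter Proposition~\ref{prop:exact} only through Lemma~\ref{lem:compact}. That proposition uses only the continuity of $G$, whose Lipschitz constant serves to handle the data. Like the original statement, part~(ii) of the theorem gives no rate, since the tolerance $\delta$ is obtained by compactness.

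\begin{thebibliography}{99}

\bibitem{KTO} O.~Khattabi, M.~Tacchi-B\'enard, and S.~Olaru, ``Convex computation of cost bounds for data-driven nonlinear optimal control,'' arXiv:2611.32747, 2026.

\bibitem{Vinter} R.~Vinter, ``Convex duality and nonlinear optimal control,'' \emph{SIAM J. Control Optim.}, vol.~31, no.~2, pp.~518--538, 1993.

\bibitem{LHPT} J.~B. Lasserre, D.~Henrion, C.~Prieur, and E.~Tr\'elat, ``Nonlinear optimal control via occupation measures and LMI-relaxations,'' \emph{SIAM J. Control Optim.}, vol.~47, no.~4, pp.~1643--1666, 2008.

\bibitem{Bernard} P.~Bernard, ``Young measures, superposition and transport,'' \emph{Indiana Univ. Math. J.}, vol.~57, no.~1, pp.~247--275, 2008.

\bibitem{AKR} N.~Augier, M.~Korda, and R.~Rios-Zertuche, ``Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control,'' arXiv:2503.13780, 2025.

\bibitem{CN} F.~H. Clarke and C.~Nour, ``Nonconvex duality in optimal control,'' \emph{SIAM J. Control Optim.}, vol.~43, 2005.

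\bibitem{Krylov} N.~V. Krylov, ``On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients,'' \emph{Probab. Theory Related Fields}, vol.~117, pp.~1--16, 2000.

\bibitem{BGQ} R.~Buckdahn, D.~Goreac, and M.~Quincampoix, ``Stochastic optimal control and linear programming approach,'' \emph{Appl. Math. Optim.}, vol.~63, 2011.

\bibitem{GI} D.~Goreac and C.~Iva\c{s}cu, ``Discontinuous control problems with state constraints: linear formulations and dynamic programming principles,'' \emph{J. Math. Anal. Appl.}, 2013, hal-00793574.

\bibitem{JP} M.~Jones and M.~M. Peet, ``Polynomial approximation of value functions and nonlinear controller design with performance bounds,'' arXiv:2010.06828, 2020.

\bibitem{TP} A.~R. Teel and L.~Praly, ``A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~5, pp.~313--367, 2000.

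\bibitem{MG} M.~Maghenem and M.~Ghanbarpour, ``A converse robust-safety theorem for differential inclusions,'' arXiv:2208.11364, 2022.

\bibitem{Filippov} A.~F. Filippov, ``On certain questions in the theory of optimal control,'' \emph{J. SIAM Control Ser.~A}, vol.~1, pp.~76--84, 1962.

\bibitem{Nachbin} L.~Nachbin, ``Sur les alg\`ebres denses de fonctions diff\'erentiables sur une vari\'et\'e,'' \emph{C. R. Acad. Sci. Paris}, vol.~228, pp.~1549--1551, 1949.

\end{thebibliography}

\end{document}
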